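# Vanishing input regularization for integer optimal control in BV: stationary limits and a first-order Γ-expansion, with applications to poroviscoelastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bociu, Manns, Severitt and Strikwerda made a trust-region method for integer optimal control applicable to new problems by mollifying the control input. They proved Γ-convergence as the mollification parameter $\varepsilon$ vanishes, and left open whether the points computed by the resulting homotopy have L-stationary limits. We settle this question. The answer is yes for compact Hessians and no in general. For a class of objectives with noncompact Hessians, which contains the poroviscoelastic tracking problems with continuous data, L-stationarity fails even at global minimizers. For this class we prove that the limits of the homotopy admit no first-order descent at all, provided that the stopping tolerances are $o(\varepsilon)$ and the acceptance ratio is below $1/2$. Both conditions are sharp. We also refine the Γ-convergence theorem to an expansion with an explicit term of order $\varepsilon$.

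## 1 Introduction

This article concerns the integer optimal control problem

$$
\min_{w\in \mathrm{BV}(0,T)}\ \hat j(w):=j(w)+\alpha\,\mathrm{TV}(w)\quad\text{s.t.}\quad w(t)\in W\ \text{ for a.a. } t\in(0,T). \tag{P}
$$

Here $\alpha,T>0$, the set $W\subset\mathbb Z$ is finite, and $j:L^2(0,T)\to\mathbb R$ typically contains the solution operator of a differential equation.

Leyffer and Manns [8] treat (P) by a trust-region method, sequential linear integer programming (SLIP). Its cluster points are L-stationary, which for a continuous gradient means that $\nabla j(w)$ vanishes at the jumps of $w$. Their proof needs the case $p=1$ of the bound

$$
|\nabla^2 j(u)(\psi,\phi)|\le C\|\psi\|_{L^p}\|\phi\|_{L^p}\quad\text{for all }u,\psi,\phi\in L^2(0,T). \tag{H$_p$}
$$

Later analyses keep this bound or assume that $\nabla j:L^1\to L^\infty$ is Lipschitz [3, 9, 11, 13]. An explicit pointwise control cost can be kept unlinearized in the subproblem, as in [6] for a related problem. In poroviscoelasticity, however, it is the state equation that violates (H$_1$), and only (H$_2$) holds.

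For this reason, Bociu, Manns, Severitt and Strikwerda [4] replace $j$ by $j\circ K_\varepsilon$, where $K_\varepsilon$ is a mollification. Their main theorem [4, Theorem 4.8] states that the resulting problems (P$_\varepsilon$) Γ-converge to (P), so global minimizers converge. They also study a homotopy that runs SLIP for decreasing $\varepsilon$, and show that weak-$^*$ convergent subsequences of its outputs converge strictly [4, Proposition 4.11]. They leave open whether the limits are L-stationary, and whether L-stationarity is necessary for optimality under (H$_2$). The closest result we know is due to Manns and Nikolić [10]. Under regularity assumptions, they obtain L-stationary limits for a different homotopy, a phase-field approximation of the TV-term for binary controls.

**Contributions.** We extend the convergence theory of [4] from global minimizers to the points that the homotopy computes, and we sharpen it for global minimizers.

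First, assume only that $\nabla j$ is continuous and bounded on bounded sets. Then the outputs of the homotopy have uniformly bounded total variation, which is a hypothesis in [4]. Their cluster points violate L-stationarity by at most an explicit, sharp constant. This constant vanishes for compact Hessians (Theorem 4.2).

Second, let $\nabla j(u)(t)$ depend continuously on $t$, $u(t)$ and $u$. We characterize the limits of approximately L-stationary points of (P$_\varepsilon$), and show that L-stationarity is not necessary under (H$_2$). Our main result, Theorem 4.6, gives conditions under which no cluster point of the homotopy admits first-order descent in $L^1$. For the porous media problems of [4] with continuous data, including those in three space dimensions, it suffices that the tolerances are $o(\varepsilon)$ and the acceptance ratio satisfies $\sigma<1/2$. Examples show that neither condition can be relaxed, and that (H$_2$) alone is not enough.

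Third, under the same continuity assumption, we compute the Γ-limit of $(\hat j_\varepsilon-\min\hat j)/\varepsilon$, where $\hat j_\varepsilon$ is the objective of (P$_\varepsilon$) (Theorem 4.7). This gives the error in the optimal value to first order and a selection principle among the minimizers of (P).

**Structure of the paper.** Section 2 fixes notation and Section 3 states the homotopy. Section 4 contains the analysis of the limit $\varepsilon\to0$. Section 5 applies it to porous media, Section 6 proves sharpness, and Section 7 concludes.

## 2 Notation and Preliminaries on Functions of Bounded Variation

**Notation.** We write $\|\cdot\|_p$ for $L^p$-norms and $(\cdot,\cdot)$ for $L^2$ inner products. Let $I=\operatorname{conv}(W\cup\{0\})$, with length $|I|$, and let

$$U=\{u\in L^2(0,T): u(t)\in I\text{ a.e.}\}.$$

On $U$, convergence in $L^1$ and in $L^2$ coincide, and we denote it by $\to$.

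**Functions of bounded variation.** Let $\mathrm{BV}_W$ be the feasible set of (P). A sequence $w_n\to\bar w$ converges *weakly-$^*$* if $\mathrm{TV}(w_n)$ is bounded, and *strictly* if $\mathrm{TV}(w_n)\to\mathrm{TV}(\bar w)$. The functional TV is lower semicontinuous, and TV-bounded sequences in $\mathrm{BV}_W$ have subsequences that converge in $\mathrm{BV}_W$ in the weak-$^*$ sense [1].

Every $\bar w\in\mathrm{BV}_W$ is a step function with jumps $t_1<\dots<t_{N-1}$ and values $a_1,\dots,a_N$. Thus $\mathrm{TV}(\bar w)=\sum_i|a_{i+1}-a_i|$ is an integer. Put $W_i=W\cap\operatorname{conv}\{a_i,a_{i+1}\}$. We say that $\bar w$ *skips a level* if some $W_i$ has more than two elements. The symbols $t_i,a_i,W_i$ always refer to the control named $\bar w$.

The next lemma is essentially [12, Lemma 3.4].

**Lemma 2.1.** *Let $w_n,\bar w\in\mathrm{BV}_W$ satisfy $w_n\to\bar w$ and $\mathrm{TV}(w_n)\le\mathrm{TV}(\bar w)$. There are $r_n\to0$ such that, for large $n$, the function $w_n$ passes monotonically from $a_i$ to $a_{i+1}$ on $(t_i-r_n,t_i+r_n)$ and equals $\bar w$ outside these intervals. In particular, $\mathrm{TV}(w_n)=\mathrm{TV}(\bar w)$.*

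*Proof.* Take $r_n=\|w_n-\bar w\|_1+1/n$. Wherever $w_n$ and $\bar w$ differ, they differ by at least $1$. Hence, for large $n$, $w_n$ takes the value $a_i$ on a subinterval of $(t_i-r_n,t_i)$ and the value $a_{i+1}$ on a subinterval of $(t_i,t_i+r_n)$. Its variation between the two is at least $|a_{i+1}-a_i|$. These contributions exhaust $\mathrm{TV}(w_n)$, so $w_n$ is monotone there and has no other jumps. If $N=1$, then $w_n$ is constant and eventually equals $\bar w$. ∎

**Mollification.** Fix an even $\eta\in C^\infty(\mathbb R)$ with $\eta\ge0$, support in $[-1,1]$ and integral $1$. Put $\eta_\varepsilon=\varepsilon^{-1}\eta(\cdot/\varepsilon)$. As in [4], let $K_\varepsilon w=(\eta_\varepsilon*w)|_{(0,T)}$, where $w$ is extended by zero. The operators $K_\varepsilon$ are self-adjoint contractions on $L^2(0,T)$, map $U$ into $U$, and converge strongly to the identity. Define

$$
F(x)=\int_{-\infty}^x\eta,\qquad R=\eta*F,\qquad Q(x)=\int_0^x\big(R(y)-\tfrac12\big)\,dy .
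$$

Then $R$ is nondecreasing, $R(-x)=1-R(x)$ and $R'(0)=\|\eta\|_2^2$. Hence $Q$ is even and convex, and $Q(x)=\frac12\|\eta\|_2^2x^2+o(x^2)$ as $x\to0$.

The zero extension of $w\in\mathrm{BV}_W$ has the form $\sum_l\mu_l\chi_{(s_l,\infty)}$ with $\sum_l|\mu_l|\le \mathrm{TV}(w)+2|I|$, and $K_\varepsilon w=\sum_l\mu_lF((\cdot-s_l)/\varepsilon)$. We have $\|F(\cdot/\varepsilon)-\chi_{(0,\infty)}\|_1\le\varepsilon$ and $\|\partial_\varepsilon F(\cdot/\varepsilon)\|_2\le\varepsilon^{-1/2}\|\eta\|_2$. For $0<\varepsilon'\le\varepsilon$, this gives

$$
\|K_\varepsilon w-w\|_1\le\varepsilon\,(\mathrm{TV}(w)+2|I|), \tag{2.1}
$$

$$
\|K_\varepsilon w-K_{\varepsilon'}w\|_2\le2\|\eta\|_2\big(\sqrt\varepsilon-\sqrt{\varepsilon'}\big)(\mathrm{TV}(w)+2|I|). \tag{2.2}
$$

## 3 Homotopy for Sequential Linear Integer Programming

Problem (P$_\varepsilon$) is to minimize $\hat j_\varepsilon=j_\varepsilon+\alpha\mathrm{TV}$ over $\mathrm{BV}_W$, where $j_\varepsilon=j\circ K_\varepsilon$. The following consequence of (H$_2$) is assumed throughout.

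**Assumption 3.1.** The function $j$ is continuously Fréchet differentiable on $L^2(0,T)$, and $L:=\sup_{u\in U}\|\nabla j(u)\|_2<\infty$.

Thus $j$ is Lipschitz and bounded on $U$, and $\nabla j_\varepsilon(w)=K_\varepsilon\nabla j(K_\varepsilon w)$ is a smooth function of $t$. The trust-region subproblem is

$$
\mathrm{pred}_\varepsilon(w,\Delta)=\max\big\{(\nabla j_\varepsilon(w),w-v)+\alpha\mathrm{TV}(w)-\alpha\mathrm{TV}(v)\ :\ v\in\mathrm{BV}_W,\ \|v-w\|_1\le\Delta\big\}. \tag{TR}
$$

The maximum is attained by compactness. It is nonnegative and nondecreasing in $\Delta$. The algorithm below is the homotopy of [4], with both stopping tolerances left as parameters.

**Algorithm 1.** *Input:* $w_0\in\mathrm{BV}_W$, $\Delta^0>0$, $\sigma\in(0,1)$, positive numbers $\varepsilon_n\downarrow0$, and tolerances $\Delta_n,\tau_n>0$. Stage $n=1,2,\dots$ uses $\varepsilon=\varepsilon_n$ and proceeds as follows.

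1. Set $w\leftarrow w_{n-1}$ and $\Delta\leftarrow\Delta^0$.
2. If $\Delta<\Delta_n$ or $\mathrm{pred}_\varepsilon(w,\Delta)<\tau_n$, end the stage with output $w_n=w$.
3. Let $v$ solve (TR). If $\hat j_\varepsilon(w)-\hat j_\varepsilon(v)\ge\sigma\,\mathrm{pred}_\varepsilon(w,\Delta)$, accept the step: set $w\leftarrow v$ and $\Delta\leftarrow\Delta^0$. Otherwise set $\Delta\leftarrow\Delta/2$. Go to 2.

We abbreviate $u_n=K_{\varepsilon_n}w_n$, $g_n=\nabla j_{\varepsilon_n}(w_n)$ and $\mathrm{pred}_n(\Delta)=\mathrm{pred}_{\varepsilon_n}(w_n,\Delta)$. We also put

$$
\mathcal D=\{2^{-k}\Delta^0:k\ge0\},\qquad \mathrm{rem}(u,v)=j(v)-j(u)-(\nabla j(u),v-u).
$$

**Lemma 3.2.** *Every stage is finite. For each $\Delta\in\mathcal D$ with $\Delta\ge\Delta_n$, some solution $v$ of (TR) for $(\varepsilon_n,w_n,\Delta)$ satisfies*

$$
(1-\sigma)\,\mathrm{pred}_n(\Delta)\le\max\{\tau_n,\ \mathrm{rem}(u_n,K_{\varepsilon_n}v)\}. \tag{3.1}
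$$

*Proof.* As in [4, Proposition 4.9], each accepted step lowers $\hat j_{\varepsilon_n}$ by at least $\sigma\tau_n$, and only finitely many rejections occur in a row. So the stage is finite.

After the radius is set to $\Delta^0$ for the last time, the iterate is $w_n$. If the stage ends at a radius $\Delta'\ge\Delta$, then $\mathrm{pred}_n(\Delta)\le\mathrm{pred}_n(\Delta')<\tau_n$. Otherwise a solution $v$ for the radius $\Delta$ was rejected. Its actual reduction equals $\mathrm{pred}_n(\Delta)-\mathrm{rem}(u_n,K_{\varepsilon_n}v)$ and is less than $\sigma\,\mathrm{pred}_n(\Delta)$. ∎

We use two first-order notions for (P).

**Definition 3.3.** A control $\bar w\in\mathrm{BV}_W$ is *stationary* if

$$
\liminf_{v\to\bar w,\ v\in\mathrm{BV}_W\setminus\{\bar w\}}\frac{\hat j(v)-\hat j(\bar w)}{\|v-\bar w\|_1}\ge0 .
$$

Its *defect* $\mathrm{def}(\bar w)$ is the least $\gamma\in[0,\infty]$ such that, for all $i$ and both signs,

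$$
\liminf_{s\downarrow0}\ \frac{\operatorname{sgn}(a_{i+1}-a_i)}{s}\int_{t_i}^{t_i\pm s}\nabla j(\bar w)\,dt\le\gamma ,
$$

where the integral is oriented. The control is *L-stationary* if $\mathrm{def}(\bar w)=0$.

The last notion is that of [8] and [4, Definition 3.1]. Stationarity excludes first-order descent of the true objective along every feasible sequence, so every local minimizer is stationary.

## 4 Vanishing Input Regularization

We first study the homotopy under Assumption 3.1 alone. We then add a continuity assumption on the gradient, describe the stationary points, and prove that the homotopy finds them. The Γ-expansion comes last.

### 4.1 L-stationarity of the limits

**Proposition 4.1.** *For any tolerances, the outputs of Algorithm 1 satisfy $\sup_n\mathrm{TV}(w_n)<\infty$. In particular, they have cluster points.*

*Proof.* Let $b_n=\hat j_{\varepsilon_n}(w_n)-\inf_Uj+2\alpha|I|$, so that $b_n\ge\alpha(\mathrm{TV}(w_n)+2|I|)$. Stage $n+1$ starts at $w_n$ and does not increase $\hat j_{\varepsilon_{n+1}}$. With $C=2L\|\eta\|_2/\alpha$, estimate (2.2) gives

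$$
b_{n+1}\le b_n+L\|K_{\varepsilon_{n+1}}w_n-K_{\varepsilon_n}w_n\|_2\le\big(1+C(\sqrt{\varepsilon_n}-\sqrt{\varepsilon_{n+1}})\big)b_n .
$$

The differences telescope, so $b_n\le b_1\exp(C\sqrt{\varepsilon_1})$. ∎

We measure the linearization error at $\bar w\in\mathrm{BV}_W$ by

$$
e(\Delta)=\sup\{\mathrm{rem}(\bar w,v):v\in\mathrm{BV}_W,\ \|v-\bar w\|_1\le\Delta\},\qquad \Lambda(\bar w)=\limsup_{\Delta\downarrow0}\frac{e(\Delta)}{\Delta}.
$$

Note that $0\le e(\Delta)\le2L\sqrt{|I|\Delta}$.

**Theorem 4.2.** *Let $\Delta_n,\tau_n\to0$. Every convergent subsequence of the outputs of Algorithm 1 converges strictly, and its limit $\bar w$ satisfies*

$$
\mathrm{def}(\bar w)\le\frac{\Lambda(\bar w)}{1-\sigma}. \tag{4.1}
$$

*Suppose that $j$ is twice Fréchet differentiable at $\bar w$, and that $\nabla^2j(\bar w)\le\kappa\,\mathrm{Id}+\mathcal C$ as quadratic forms, with $\kappa\ge0$ and $\mathcal C$ compact on $L^2(0,T)$. Then $\Lambda(\bar w)\le\frac\kappa2\operatorname{diam}W$. In particular, $\bar w$ is L-stationary if $\nabla^2j(\bar w)$ is compact.*

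*Proof.* Let $w_n\to\bar w$ along a subsequence. Then $u_n\to\bar w$, and $g_n\to\nabla j(\bar w)$ in $L^2$. Fix $\Delta\in\mathcal D$, and for large $n$ let $v_n$ be given by Lemma 3.2.

Since $\mathrm{pred}_n(\Delta)\ge0$, we have $\alpha\mathrm{TV}(v_n)\le\alpha\mathrm{TV}(w_n)+L|I|\sqrt T$. So every subsequence of $(v_n)$ has a further subsequence with a limit $v\in\mathrm{BV}_W$, and $\|v-\bar w\|_1\le\Delta$. Along it, the remainder in (3.1) tends to $\mathrm{rem}(\bar w,v)\le e(\Delta)$. Hence $(1-\sigma)\limsup_n\mathrm{pred}_n(\Delta)\le e(\Delta)$.

Any $v\in\mathrm{BV}_W$ with $\|v-\bar w\|_1<\Delta$ is feasible for (TR) at $w_n$ when $n$ is large. Therefore

$$
(\nabla j(\bar w),\bar w-v)+\alpha\limsup_n\mathrm{TV}(w_n)-\alpha\mathrm{TV}(v)\le\frac{e(\Delta)}{1-\sigma}.
$$

Following [4], take $v=\bar w$ and let $\Delta\to0$. With lower semicontinuity, this proves strict convergence.

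Next, for small $\Delta$, let $v$ be $\bar w$ with the jump $t_i$ moved to $t_i\pm s'$, and let $s'\uparrow s:=\Delta/|a_{i+1}-a_i|$. This yields

$$
(a_{i+1}-a_i)\int_{t_i}^{t_i\pm s}\nabla j(\bar w)\,dt\le\frac{e(\Delta)}{1-\sigma}.
$$

Dividing by $\Delta$ and letting $\Delta\to0$ in $\mathcal D$ gives (4.1).

Finally, let $d=v-\bar w\ne0$ with $v\in\mathrm{BV}_W$. Then $\|d\|_2^2\le\operatorname{diam}(W)\|d\|_1$, and the set $\{d\neq0\}$ has measure at most $\|d\|_1$. As $\|d\|_1\to0$, the functions $d/\|d\|_2$ therefore tend weakly to zero, so $(\mathcal Cd,d)=o(\|d\|_2^2)$. Taylor's formula gives $\mathrm{rem}(\bar w,v)\le(\frac\kappa2+o(1))\|d\|_2^2$, which proves the bound on $\Lambda$. ∎

The same shifts show that a local minimizer satisfies $\mathrm{def}(\bar w)\le\Lambda(\bar w)$. For compact Hessians, both questions of [4] thus have positive answers.

### 4.2 Optimality conditions

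The following assumption admits Hessians that contain a multiplication operator.

**Assumption 4.3.** There is a continuous function $h:[0,T]\times I\times U\to\mathbb R$ such that $\nabla j(u)(t)=h(t,u(t),u)$ for all $u\in U$ and a.a. $t$.

Given $\bar w\in\mathrm{BV}_W$, put

$$
\bar h(t,c)=h(t,c,\bar w),\qquad H(t,c)=\int_0^c\bar h(t,s)\,ds,\qquad \Phi_i(c)=H(t_i,c)-H(t_i,a_i).
$$

Let $\omega$ be a nondecreasing modulus of continuity of $\bar h$. Since $[0,T]\times I$ is compact,

$$
h(\cdot,\cdot,u)\to\bar h\quad\text{uniformly as } u\to\bar w\text{ in }U. \tag{4.2}
$$

If $y_n,y_n'\to\bar w$ in $U$, then integrating $\nabla j$ along the segment from $y_n$ to $y_n'$ and using (4.2) gives

$$
j(y_n')-j(y_n)=\int_0^T\big[H(t,y_n'(t))-H(t,y_n(t))\big]dt+o(\|y_n'-y_n\|_1). \tag{4.3}
$$

On intervals that shrink to a point $t_*$, we may replace $H(t,\cdot)$ by $H(t_*,\cdot)$ in (4.3). Indeed, this changes the integrand by at most $\omega(|t-t_*|)\,|y_n'(t)-y_n(t)|$.

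We call $\bar w$ *balanced* if $\Phi_i(a_{i+1})=0$ for all $i$. The function $H$ plays the role of a Hamiltonian, and balance is its classical continuity condition at switching times; compare [5].

**Proposition 4.4.** *Let Assumption 4.3 hold.*

*(a) A control $\bar w\in\mathrm{BV}_W$ is stationary if and only if it is balanced and $\Phi_i\ge0$ on $W_i$ for all $i$.*

*(b) Let $\bar h$ be strictly increasing in $c$. Then $\bar w$ is stationary if and only if it is balanced and skips no level. If $\bar w$ is not constant, it is not L-stationary.*

*Proof.* (a) Let $\bar w$ be stationary. Overwriting it by $c\in W_i$ on $(t_i-s,t_i)$ preserves TV, and by (4.3) changes $j$ by $s\Phi_i(c)+o(s)$. Thus $\Phi_i\ge0$ on $W_i$. Overwriting it by $a_i$ on $(t_i,t_i+s)$ gives $\Phi_i(a_{i+1})\le0$ in the same way.

Conversely, assume the two conditions, and let $v_n\to\bar w$ be feasible with $\hat j(v_n)<\hat j(\bar w)$. Since $j$ is continuous and TV is integer-valued, $\mathrm{TV}(v_n)\le\mathrm{TV}(\bar w)$ for large $n$. Lemma 2.1, (4.3) and balance give

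$$
\hat j(v_n)-\hat j(\bar w)=\sum_i\int_{t_i-r_n}^{t_i+r_n}\Phi_i(v_n)\,dt+o(\|v_n-\bar w\|_1). \tag{4.4}
$$

The sum is nonnegative, so $\bar w$ is stationary.

(b) A strictly convex $\Phi_i$ that vanishes at $a_i$ and $a_{i+1}$ is negative between them. This proves the first claim. With $\varsigma=\operatorname{sgn}(a_{i+1}-a_i)$, L-stationarity requires $\varsigma\bar h(t_i,a_{i+1})\le0\le\varsigma\bar h(t_i,a_i)$, which contradicts strict monotonicity. ∎

For example, take

$$
T=2,\qquad W=\{0,1\},\qquad \alpha<\tfrac14,\qquad j(u)=\tfrac12\int_0^2(u(t)-t/2)^2dt. \tag{4.5}
$$

The control $\chi_{(1,2)}$ minimizes the integrand pointwise and has objective value $\frac1{12}+\alpha$. Both constant controls have value $\frac13$. So $\chi_{(1,2)}$ is the unique global minimizer, and it is not L-stationary although (H$_2$) holds.

The next result identifies what L-stationarity for (P$_\varepsilon$) becomes in the limit.

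**Proposition 4.5.** *Let Assumption 4.3 hold and let $\varepsilon_n\downarrow0$. A control $\bar w\in\mathrm{BV}_W$ is balanced if and only if it is the weak-$^*$ limit of some sequence $(w_n)\subset\mathrm{BV}_W$ such that $g_n=\nabla j_{\varepsilon_n}(w_n)$ satisfies*

$$
\max\{|g_n(s)|: s\text{ is a jump of }w_n\}\to0, \tag{4.6}
$$

*where $\max\emptyset=0$.*

*Proof.* Let $w_n$ converge weakly-$^*$ to $\bar w$ and put $u_n=K_{\varepsilon_n}w_n$. Pass to a subsequence along which the number of jumps is constant and their positions converge. Fix $i$. Let $s_l$ be the jumps of $w_n$ that tend to $t_i$, and let $\mu_l$ be their signed heights.

For a small fixed $r>0$ and large $n$, we have $u_n(t_i-r)=a_i$ and $u_n(t_i+r)=a_{i+1}$. Between these points, $u_n'=\sum_l\mu_l\eta_{\varepsilon_n}(\cdot-s_l)$. This function is bounded in $L^1$, and its support shrinks to $t_i$. By (4.2),

$$
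\sum_l\mu_lg_n(s_l)=\int_{t_i-r}^{t_i+r}h(t,u_n(t),u_n)\,u_n'\,dt=\int_{t_i-r}^{t_i+r}\bar h(t_i,u_n)\,u_n'\,dt+o(1)=\Phi_i(a_{i+1})+o(1).
$$

So (4.6) implies balance. Conversely, if $\bar w$ is balanced, the same identity with $w_n=\bar w$ gives (4.6). ∎

### 4.3 Stationarity of the limits

Balanced controls may skip levels, so (4.6) does not imply stationarity of the limit. The acceptance test supplies the missing information. At radii that are small multiples of $\varepsilon$, splitting a jump predicts a reduction so large that the subproblem's solution cannot be rejected.

**Theorem 4.6.** *Let Assumption 4.3 hold and let $\Delta_n+\tau_n=o(\varepsilon_n)$. Then the outputs of Algorithm 1 have cluster points, and each of them is a strict limit and is balanced. Every cluster point is stationary for (P) in each of the following cases:*

*(i) $W$ has two elements;*

*(ii) $h$ is nonincreasing in $c$;*

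*(iii) there are $0<\kappa_-\le\kappa_+<2(1-\sigma)\kappa_-$ such that, for all $t$, $u$ and $c\ne c'$,*

$$
\kappa_-\le\frac{h(t,c,u)-h(t,c',u)}{c-c'}\le\kappa_+ .
$$

*In particular, every cluster point is stationary if $\sigma<1/2$ and $h(t,c,u)=\kappa c+P(t,u)$ with $\kappa\in\mathbb R$.*

*Proof.* By Proposition 4.1 and Theorem 4.2, cluster points exist and are strict limits. Let $w_n\to\bar w$ along a subsequence. Since TV is integer-valued, Lemma 2.1 applies. Write $\varepsilon=\varepsilon_n$.

For large $n$, choose $x_n\in(\frac12,1]$ with $x_n\varepsilon\in\mathcal D$, and pass to a subsequence with $x_n\to x_*\in[\frac12,1]$. For fixed $k\ge0$, put

$$
x=2^{-k}x_*,\qquad\Delta=2^{-k}x_n\varepsilon=(x+o(1))\varepsilon,\qquad\Pi(x)=\limsup_n\frac{\mathrm{pred}_n(\Delta)}{\varepsilon}.
$$

Then $\Delta\in\mathcal D$, and $\Delta\ge\Delta_n$ for large $n$. We bound $\Pi(x)$ from above and below, and then let $k\to\infty$, that is, $x\to0$.

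*Step 1: upper bounds.* Take $v$ from Lemma 3.2 and put $z=K_\varepsilon(v-w_n)$. Young's inequality gives

$$
\|z\|_1\le\Delta,\qquad\|z\|_\infty\le\|\eta\|_\infty\Delta/\varepsilon,\qquad\|z\|_2^2\le\|\eta\|_2^2\Delta^2/\varepsilon .
$$

By (4.2),

$$
\mathrm{rem}(u_n,u_n+z)=\int_0^1\!\!\int_0^T\big[\bar h(t,u_n+\theta z)-\bar h(t,u_n)\big]z\,dt\,d\theta+o(\varepsilon).
$$

The double integral is at most $\omega(\|z\|_\infty)\|z\|_1$. In case (iii), it is also at most $\frac{\kappa_+}2\|z\|_2^2$. Since $\tau_n=o(\varepsilon)$, inequality (3.1) yields

$$
(1-\sigma)\Pi(x)\le x\,\omega(2\|\eta\|_\infty x), \tag{4.7}
$$

$$
(1-\sigma)\Pi(x)\le\tfrac12\kappa_+\|\eta\|_2^2x^2\quad\text{in case (iii)}. \tag{4.8}
$$

*Step 2: balance.* Let $w_n$ jump from $c$ to $c'$ at $s$. Define $v$ by overwriting $w_n$ either by $c$ on $(s,s+\ell)$ or by $c'$ on $(s-\ell,s)$, where $\ell\le\Delta$. For large $n$, Lemma 2.1 shows that $\mathrm{TV}(v)=\mathrm{TV}(w_n)$. It also shows that $v-w_n$ has constant sign and modulus at least $1$ on the overwritten interval. So we can choose $\ell$ with $\|v-w_n\|_1=\Delta$. The two options give opposite signs, and hence

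$$
\mathrm{pred}_n(\Delta)\ge\Delta\big(|g_n(s)|-\Delta\|g_n'\|_\infty\big).
$$

By (4.2), $\|g_n'\|_\infty\le B/\varepsilon$ for large $n$, where $B=(\|\bar h\|_\infty+1)\|\eta'\|_1$. Thus

$$
\limsup_n\max_s|g_n(s)|\le Bx+\Pi(x)/x ,
$$

where $s$ runs over the jumps of $w_n$. By (4.7), the right-hand side vanishes as $x\to0$. So (4.6) holds, and $\bar w$ is balanced by Proposition 4.5.

Proposition 4.4(a) now settles case (i), where $W_i=\{a_i,a_{i+1}\}$, and case (ii), where $\Phi_i$ is concave.

In case (iii), it remains to show that $\bar w$ skips no level. Suppose that $a_i<c<a_{i+1}$ with $c\in W$. A downward jump reduces to this case by reflecting time. Put

$$M=a_{i+1}-a_i,\qquad \mu=\min\{c-a_i,\ a_{i+1}-c\},$$

so that $1\le\mu\le M/2$.

*Step 3: the gradient near $t_i$.* Let $s_1<\dots<s_m$ be the jumps of $w_n$ near $t_i$. Their heights $\mu_l\ge1$ sum to $M$. In a fixed neighborhood of $t_i$, the function $u_n=a_i+\sum_l\mu_lF((\cdot-s_l)/\varepsilon)$ is nondecreasing. Uniformly for $|s-t_i|\le r_n+\varepsilon$, (4.2) gives

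$$
g_n(s)=\int_{\mathbb R}\eta(y)\,\bar h\big(t_i,u_n(s+\varepsilon y)\big)\,dy+o(1).
$$

For $s\le s'$ in this range, the lower bound in (iii) therefore implies

$$
g_n(s')-g_n(s)\ge\kappa_-\sum_l\mu_l\Big[R\Big(\frac{s'-s_l}\varepsilon\Big)-R\Big(\frac{s-s_l}\varepsilon\Big)\Big]-o(1). \tag{4.9}
$$

Take $(s,s')=(s_1,s_m)$. The left-hand side tends to zero by (4.6), and all summands are nonnegative. The summand $l=1$ gives $R((s_m-s_1)/\varepsilon)\to R(0)$. Since $R$ is nondecreasing and $R'(0)>0$, we obtain $s_m-s_1=o(\varepsilon)$.

Now apply (4.9) to the pairs $(s_m,s_m+\varepsilon y)$ and $(s_1-\varepsilon y,s_1)$, and use (4.6) again. Uniformly for $y\in[0,1]$,

$$
\min\{g_n(s_m+\varepsilon y),\ -g_n(s_1-\varepsilon y)\}\ge\kappa_-M\big(R(y)-\tfrac12\big)-o(1). \tag{4.10}
$$

*Step 4: splitting the jump.* Fix $0<\xi<x/\mu\le1$. If $\mu=a_{i+1}-c$, let $v=\min\{w_n,c\}$ on $(s_1,s_m+\varepsilon\xi)$. Otherwise let $v=\max\{w_n,c\}$ on $(s_1-\varepsilon\xi,s_m)$. Put $v=w_n$ elsewhere.

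Then $v$ still passes monotonically from $a_i$ to $a_{i+1}$, so $\mathrm{TV}(v)=\mathrm{TV}(w_n)$. Moreover, $\|v-w_n\|_1=(\mu\xi+o(1))\varepsilon\le\Delta$ for large $n$. The interval $(s_1,s_m)$ contributes $o(\varepsilon)$ to $(g_n,w_n-v)$, because the $g_n$ are uniformly bounded. By (4.10),

$$
\mathrm{pred}_n(\Delta)\ge(g_n,w_n-v)\ge\varepsilon\big(\kappa_-M\mu\,Q(\xi)-o(1)\big).
$$

Letting $n\to\infty$ and then $\xi\uparrow x/\mu$, we find

$$
\Pi(x)\ge\kappa_-M\mu\,Q(x/\mu)=\frac{\kappa_-M}{2\mu}\|\eta\|_2^2x^2+o(x^2).
$$

Comparing with (4.8) as $x\to0$ gives $\kappa_+\ge(1-\sigma)\kappa_-M/\mu\ge2(1-\sigma)\kappa_-$. This contradicts (iii). So $\bar w$ skips no level, and it is stationary by Proposition 4.4(b).

The last assertion is case (ii) for $\kappa\le0$ and case (iii) for $\kappa>0$. ∎

### 4.4 First-order Γ-expansion

We now refine [4, Theorem 4.8] by an asymptotic development in the sense of [2]. Let $j^*$ be the optimal value of (P). For a global minimizer $\bar w$, let $Z_i$ be the set of monotone functions $z:\mathbb R\to W_i$ with $z(-\infty)=a_i$ and $z(+\infty)=a_{i+1}$. Define

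$$
E(\bar w)=\beta+\sum_{i=1}^{N-1}\inf_{z\in Z_i}\int_{\mathbb R}\Phi_i(\eta*z)\,dx,
$$

$$
\beta=\int_0^1\big[H(0,a_1F(x))-H(0,a_1)+H(T,a_NF(x))-H(T,a_N)\big]dx .
$$

By Proposition 4.4(a), $\Phi_i$ is nonnegative on $W_i$ and vanishes at $a_i$ and $a_{i+1}$. Since $\Phi_i$ is Lipschitz and $\|\eta*z-z\|_1\le|a_{i+1}-a_i|$, the value $E(\bar w)$ is finite. Set $E=+\infty$ at all other points of $\mathrm{BV}_W$.

**Theorem 4.7.** *Let Assumption 4.3 hold. As $\varepsilon\to0$, the functionals $E_\varepsilon=(\hat j_\varepsilon-j^*)/\varepsilon$ Γ-converge to $E$ on $\mathrm{BV}_W$, with respect to both weak-$^*$ and strict convergence. Consequently,*

$$
\min\hat j_\varepsilon=j^*+\varepsilon\min E+o(\varepsilon),
$$

*and every cluster point of global minimizers of (P$_\varepsilon$) minimizes $E$.*

*Proof.* Let $\varepsilon=\varepsilon_n\to0$. First consider a global minimizer $\bar w$ and any sequence $(w_n)$ as in Lemma 2.1. Near $t_i$, write $w_n(t)=z_{n,i}((t-t_i)/\varepsilon)$ with $z_{n,i}\in Z_i$, and put

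$$A_n=\varepsilon\sum_i\int_{\mathbb R}\Phi_i(z_{n,i})\,dx\ge0 .$$

The function $K_\varepsilon w_n$ equals $a_1F(t/\varepsilon)$ near $0$ and $a_NF((T-t)/\varepsilon)$ near $T$. It differs from $w_n$ only on intervals shrinking to $0$, $T$ and the $t_i$. By (2.1) and (4.3),

$$
\hat j_\varepsilon(w_n)-\hat j(w_n)=\varepsilon\Big(\beta+\sum_i\int_{\mathbb R}\Phi_i(\eta*z_{n,i})\,dx\Big)-A_n+o(\varepsilon). \tag{4.11}
$$

*Upper bound.* Only global minimizers $\bar w$ need a recovery sequence. Fix $z_i\in Z_i$. Define $w_n$ by $z_{n,i}=z_i$ near $t_i$, and by $w_n=\bar w$ elsewhere. Then $\mathrm{TV}(w_n)=\mathrm{TV}(\bar w)$ and $\|w_n-\bar w\|_1=O(\varepsilon)$. As in (4.4), $\hat j(w_n)-j^*=A_n+o(\varepsilon)$. With (4.11), we get

$$E_\varepsilon(w_n)\to\beta+\sum_i\int_{\mathbb R}\Phi_i(\eta*z_i)\,dx .$$

A diagonal argument over minimizing sequences of profiles gives a strictly convergent recovery sequence.

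*Lower bound.* Let $w_n$ converge weakly-$^*$ to an arbitrary $\bar w\in\mathrm{BV}_W$. We may pass to a subsequence that realizes $\liminf E_\varepsilon(w_n)$, and assume that $E_\varepsilon(w_n)$ is bounded above. By (2.1) and (4.3), $\hat j_\varepsilon(w_n)-\hat j(w_n)=O(\varepsilon)$. Hence

$$0\le\hat j(w_n)-j^*\le C\varepsilon .$$

By lower semicontinuity, $\bar w$ is a global minimizer. Since $j(w_n)\to j(\bar w)$, we also get $\mathrm{TV}(w_n)\to\mathrm{TV}(\bar w)$. So Lemma 2.1 and (4.11) apply.

Define $\tilde w_n$ from $w_n$ by replacing, near $t_i$, each value $c$ by

$$\max\{c'\in W_i:\ c'\le c,\ \Phi_i(c')=0\}.$$

This map is monotone and fixes $a_i$ and $a_{i+1}$. Thus $\mathrm{TV}(\tilde w_n)=\mathrm{TV}(w_n)$ and $\tilde w_n\to\bar w$. The map changes only the finitely many values at which $\Phi_i>0$, so $\|w_n-\tilde w_n\|_1\le C'A_n$. By (4.3),

$$
C\varepsilon\ge\hat j(w_n)-j^*\ge\hat j(w_n)-\hat j(\tilde w_n)=(1+o(1))A_n .
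$$

Therefore $A_n=O(\varepsilon)$ and $\hat j(w_n)-j^*\ge A_n-o(\varepsilon)$. Adding (4.11) gives $\liminf E_\varepsilon(w_n)\ge E(\bar w)$.

Finally, $j$ is bounded on $U$. Comparison with a constant control shows that the minimizers of (P$_\varepsilon$) have uniformly bounded total variation. The two consequences follow from this compactness and the two bounds. ∎

If $h=\kappa c+P(t,u)$ with $\kappa\ge0$, then $\Phi_i(c)=\frac\kappa2(c-a_i)(c-a_{i+1})$ at a minimizer. For $\kappa>0$, minimizers skip no level, so $Z_i$ contains only single steps. In both cases,

$$
E(\bar w)=\beta-\frac\kappa2\Big(\int_{\mathbb R}F(1-F)\,dx\Big)\sum_i(a_{i+1}-a_i)^2 . \tag{4.12}
$$

In example (4.5), this equals $\frac12\int_0^1(1-F)(1-3F)\,dx<0$. So the order $\varepsilon$ is attained.

## 5 Application to Poroelastic and Poroviscoelastic Systems

**PDE model.** We use the model of [4, Section 5] on a bounded connected Lipschitz domain $\Omega\subset\mathbb R^3$, or on an interval. The displacement $\mathbf u$ lies in $\mathbf V=\mathbf H^1_{\Gamma_D}(\Omega)$ and the pressure $p$ in $V=H^1_{\Gamma_{D,p}}(\Omega)$. Both Dirichlet parts of the boundary have positive measure. Hence the symmetric elastic and viscous forms $a_e,a_v$ are coercive on $\mathbf V$, and $k(\nabla\cdot,\nabla\cdot)$, with permeability $k>0$, is coercive on $V$.

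The state $Gw=(\mathbf u,p)$ has zero initial data and satisfies, for all $(\mathbf v,q)\in\mathbf V\times V$,

$$
\begin{aligned}
\delta\,a_v(\mathbf u_t,\mathbf v)+a_e(\mathbf u,\mathbf v)-(p,\operatorname{div}\mathbf v)&=0,\\
\tfrac{d}{dt}(\operatorname{div}\mathbf u,q)+k(\nabla p,\nabla q)&=w(t)\langle f,q\rangle .
\end{aligned} \tag{5.1}
$$

Here $\delta\ge0$, and $f\in V^*\setminus\{0\}$ represents a distributed source or a boundary flux. With $Y=\mathbf L^2(\Omega)\times L^2(\Omega)$ and $\lambda\ge0$, the objective is

$$
j(w)=\tfrac12\|Gw-y_d\|_{L^2(0,T;Y)}^2+\tfrac\lambda2\|w\|_2^2 .
$$

The function $y_d$ is the target minus the response to the uncontrolled data. We assume $y_d\in C([0,T];Y)$. If $\delta=0$, we also assume that $\int_\Omega\operatorname{div}\mathbf v\ne0$ for some $\mathbf v\in\mathbf V$. This holds if the traction boundary has nonempty relative interior.

**Proposition 5.1.** *Assumptions 3.1 and 4.3 hold with $h(t,c,u)=\kappa c+P(t,u)$. Here $\kappa=\lambda$ if $\delta=0$, and $\kappa>\lambda$ if $\delta>0$.*

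*Proof.* We first show that

$$
Gw(t)=w(t)D+\int_0^tw(s)\,\mathcal K(t-s)\,ds\quad\text{with } D\in Y,\ \mathcal K\in L^1(0,T;Y). \tag{5.2}
$$

*Case $\delta>0$.* Regard (5.1) as an equation for $(\mathbf u_t,p)\in\mathbf V\times V$. Its bilinear form is coercive, because the coupling terms cancel on the diagonal. By the Lax–Milgram theorem,

$$(\mathbf u_t,p)=(\mathcal A\mathbf u,\mathcal B\mathbf u)+w\,(\mathbf z_f,p_f),$$

with bounded operators $\mathcal A:\mathbf V\to\mathbf V$ and $\mathcal B:\mathbf V\to V$. The pair $(\mathbf z_f,p_f)$ is the solution for $\mathbf u=0$ and $w=1$. This gives (5.2) with $D=(0,p_f)$ and $\mathcal K(t)=(e^{t\mathcal A}\mathbf z_f,\mathcal Be^{t\mathcal A}\mathbf z_f)$. If $p_f$ were zero, the first equation would give $\mathbf z_f=0$ and the second $f=0$. Hence $D\neq0$.

*Case $\delta=0$.* We eliminate the displacement as in [14]. The first equation defines a bounded map $\mathcal E:L^2(\Omega)\to\mathbf V$ with $\mathbf u=\mathcal Ep$. Put

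$$b(p,q)=(\operatorname{div}\mathcal Ep,q)=a_e(\mathcal Ep,\mathcal Eq).$$

The divergence maps $\mathbf H^1_0(\Omega)$ onto the $L^2$-functions of mean zero [7]. By our assumption, it therefore maps $\mathbf V$ onto $L^2(\Omega)$. Thus $\mathcal E$ is bounded below, and $b$ is an equivalent inner product on $L^2(\Omega)$.

Since $V$ embeds compactly and densely in $L^2(\Omega)$, there is a $b$-orthonormal basis $(e_m)\subset V$ with $k(\nabla e_m,\nabla q)=\nu_mb(e_m,q)$ for all $q\in V$, where $\nu_m>0$. Testing (5.1) with $e_m$ shows that $p$ is the convolution of $w$ with

$$\mathcal K_p(t)=\sum_me^{-\nu_mt}\langle f,e_m\rangle e_m .$$

We have $b(\mathcal K_p(t),\mathcal K_p(t))\le t^{-1}\sum_m\langle f,e_m\rangle^2/\nu_m$, and the sum is finite by Bessel's inequality in $V$. So $\|\mathcal K_p(t)\|_{L^2(\Omega)}=O(t^{-1/2})$, and (5.2) holds with $D=0$ and $\mathcal K=(\mathcal E\mathcal K_p,\mathcal K_p)$.

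*The gradient.* By (5.2), $G:L^2(0,T)\to L^2(0,T;Y)$ is bounded, which gives Assumption 3.1. Moreover, $\nabla j(u)(t)=(\lambda+\|D\|_Y^2)\,u(t)+P(t,u)$, where

$$
P(t,u)=\Big(D,\int_0^tu(s)\mathcal K(t-s)\,ds-y_d(t)\Big)_Y+\int_t^T\big(\mathcal K(s-t),(Gu-y_d)(s)\big)_Y\,ds .
$$

Convolution with an integrable kernel maps bounded functions to continuous functions. It also maps uniformly bounded, $L^1$-convergent sequences to uniformly convergent sequences. Both facts follow by approximating the kernel in $L^1$ by continuous kernels. Applying them first to $u\in U$ and then to $Gu-y_d$ shows that $P$ is continuous on $[0,T]\times U$. ∎

**Corollary 5.2.** *Let $\delta,\lambda\ge0$, $\sigma<1/2$ and $\Delta_n+\tau_n=o(\varepsilon_n)$. Then the outputs of Algorithm 1 have cluster points, and each of them is a strict limit and is stationary for (P). If $\delta+\lambda>0$, every cluster point $\bar w$ switches only between neighboring elements of $W$ and satisfies*

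$$
\nabla j(\bar w)(t_i-)+\nabla j(\bar w)(t_i+)=0\quad\text{for all } i.
$$

*Theorem 4.7 holds with $E$ given by (4.12).*

*Proof.* Combine Proposition 5.1 with Theorems 4.6 and 4.7 and Proposition 4.4(b). Balance reads $P(t_i,\bar w)+\frac\kappa2(a_i+a_{i+1})=0$, which is the displayed identity. ∎

The undiscretized test problems of [4, Section 6] satisfy the assumptions of this section, and the value $\sigma=10^{-3}$ used there is admissible.

## 6 Sharpness Examples

In all three examples, $T=2$, $\alpha=1$ and $\varepsilon_1,\Delta^0\le\frac18$. We take for $\eta$ the standard mollifier, which decreases strictly on $[0,1]$. The initial control $w_0=\bar w$ has a single jump, at $t=1$, from $\min W$ to $\max W$.

In each example $|\nabla j|\le5$ on $U$, so the linear term in (TR) has modulus less than $\alpha$. A solution $v$ of (TR) at $\bar w$ therefore has $\mathrm{TV}(v)\le\mathrm{TV}(\bar w)$. As in Lemma 2.1, $v$ increases from $\min W$ to $\max W$, with all jumps in $[1-\Delta,1+\Delta]$. In particular, the boundary layers of $K_\varepsilon v$ do not depend on $v$.

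We show in each case that $\bar w$ is not stationary and that no step is accepted, so that $w_n=\bar w$ for all $n$.

**Example 6.1 (tolerances of order $\varepsilon_n$ do not suffice).** Let $W=\{0,1\}$, $0<r\le\frac12$, and

$$j(u)=\int_0^2\big(\tfrac12u(u-1)+ru\big)\,dt .$$

Assumption 4.3 holds. On $\mathrm{BV}_W$ we have $j(w)=r\int w$, so $\bar w$ is not stationary.

Here $\nabla j_\varepsilon(\bar w)(1+\varepsilon x)=R(x)-\frac12+r$. Moving the jump to $1+\varepsilon x$ has predicted reduction $\varepsilon(rx+Q(x))$ and actual reduction $\varepsilon rx$. So (TR) selects $x=\Delta/\varepsilon$, and the ratio of the two reductions is $r/(r+Q(x)/x)$. The quotient $Q(x)/x$ increases from $0$ to $\frac12$ on $(0,\infty)$.

Suppose that $\max\{\Delta_n,\tau_n\}\ge c\,\varepsilon_n$ for some $c>0$ and all $n$. The predicted reduction is at most $\Delta$, so only steps with $x\ge c$ are tested. All of them are rejected if $r<\frac{\sigma}{1-\sigma}\frac{Q(c)}c$.

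Moreover, $\mathrm{def}(\bar w)=r+\frac12$ and $\Lambda(\bar w)=\frac12$. For $\sigma\le\frac12$ and large $c$, we can choose $r$ so that the defect is arbitrarily close to $\frac1{2(1-\sigma)}$. Thus the constant in (4.1) is sharp.

Without mollification, the ratio is $r/(r+\frac12)$ at every radius. For small $r$, plain SLIP therefore stalls at $\bar w$, whereas the homotopy of Theorem 4.6 has only stationary cluster points.

**Example 6.2 (the threshold $\sigma<1/2$ is exact).** Let $W=\{-1,0,1\}$ and

$$j(u)=\tfrac12\|u\|_2^2+\tfrac12\Big(\int_0^2u\,dt\Big)^2 .$$

Then $h(t,c,u)=c+\int_0^2u$. The control $\bar w$ skips a level, so it is not stationary.

We have $\nabla j_\varepsilon(\bar w)(1+\varepsilon y)=2R(y)-1$. Let $v$ have unit jumps at $1+\varepsilon x_1\le1+\varepsilon x_2$. It is feasible for (TR) if and only if $|x_1|+|x_2|\le x:=\Delta/\varepsilon$. Its predicted and actual reductions are

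$$
2\varepsilon\big(Q(x_1)+Q(x_2)\big)\qquad\text{and}\qquad\varepsilon Q(x_2-x_1)-\tfrac12\varepsilon^2(x_1+x_2)^2 .
$$

For the second formula, note that $\frac12\|K_\varepsilon v\|_2^2$ depends only on $x_2-x_1$, with derivative $-\varepsilon(R(x_2-x_1)-\frac12)$.

The choice $(x_1,x_2)=(0,x)$ shows that $\mathrm{pred}_\varepsilon(\bar w,\Delta)\ge2\varepsilon Q(x)$. A solution of (TR) has $x_1+x_2\ne0$, since otherwise its value would be at most $4\varepsilon Q(x/2)<2\varepsilon Q(x)$. Its actual reduction is therefore strictly less than $\varepsilon Q(x)\le\frac12\mathrm{pred}_\varepsilon(\bar w,\Delta)$. For $\sigma\ge\frac12$, every step is rejected, whatever the tolerances.

**Example 6.3 ((H$_2$) does not suffice).** Let $W=\{0,1\}$ and

$$j(u)=\int_0^2u\,dt-4\int_0^1u(1-u)\,dt .$$

This convex quadratic satisfies (H$_2$). Its gradient $1-4\chi_{(0,1)}(1-2u)$ violates Assumption 4.3 only through the discontinuity at $t=1$. On $\mathrm{BV}_W$ we have $j(w)=\int w$, so $\bar w$ is not stationary. It is not L-stationary either, since $\mathrm{def}(\bar w)=3$.

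We have $\nabla j_\varepsilon(\bar w)(1+\varepsilon x)=1-q(x)$, where

$$q(x)=4\int_{-\infty}^0\eta(y-x)\,(1-2F(y))\,dy .$$

Since $q(0)=4F(0)(1-F(0))=1$, the control $\bar w$ is L-stationary for every (P$_{\varepsilon_n}$).

The function $q(x)+q(-x)=4(\eta*|1-2F|)(x)$ has derivative

$$8\int_0^\infty\eta(y)\big[\eta(y-x)-\eta(y+x)\big]dy .$$

This is nonnegative for $x>0$ and positive for small $x>0$. Hence $q(x)+q(-x)>2$ for all $x>0$.

Moving the jump to $1+\varepsilon x$ has predicted reduction $\varepsilon\int_0^x(1-q)$. Each move to the right thus predicts strictly less than its mirror image, so (TR) selects $x\le0$. However, the true value of $j_\varepsilon$ has $x$-derivative $\varepsilon\big(4F(-x)(1-F(-x))-1\big)\le0$. A move with $x\le0$ therefore gives no reduction. No step is accepted, for any $\sigma$ and any tolerances.

## 7 Conclusion

The homotopy of [4] has L-stationary limits when the Hessian is compact, and it can fail to have stationary limits under (H$_2$) alone. For Tikhonov terms and poroviscoelastic systems with continuous data, L-stationarity must be replaced by balanced switches between neighboring levels. The homotopy finds such points when its tolerances are $o(\varepsilon)$ and $\sigma<1/2$, and neither condition can be relaxed. The optimal values have an explicit expansion to first order in $\varepsilon$.

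Outside cases (i)–(iii) of Theorem 4.6, we have proved only that the limits are balanced. Objectives defined only on $H^1(0,T)$, multi-dimensional control domains, and discretization errors are not covered.

## References

[1] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] G. Anzellotti, S. Baldo, Asymptotic development by Γ-convergence, *Appl. Math. Optim.* 27 (1993).

[3] R. Baraldi, P. Manns, L. Mösezahl, M. Severitt, Randomization and performance improvement for integer optimal control with total variation regularization, arXiv:2608.10624.

[4] L. Bociu, P. Manns, M. Severitt, S. Strikwerda, Input regularization for integer optimal control in BV with applications to control of poroelastic and poroviscoelastic systems, *J. Nonsmooth Anal. Optim.* 5 (2024), 10529; arXiv:2210.09564.

[5] M. Egerstedt, Y. Wardi, H. Axelsson, Transition-time optimization for switched-mode dynamical systems, *IEEE Trans. Automat. Control* 51 (2006).

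[6] M. Friedemann, G. Wachsmuth, A trust-region method for optimal control of ODEs with continuous-or-off controls and TV regularization, preprint, 2025.

[7] V. Girault, P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer, 1986.

[8] S. Leyffer, P. Manns, Sequential linear integer programming for integer optimal control with total variation regularization, *ESAIM Control Optim. Calc. Var.* 28 (2022), 66.

[9] P. Manns, Convergence of trust-region algorithms in metric spaces, arXiv:2412.11991.

[10] P. Manns, V. Nikolić, Homotopy trust-region method for phase-field approximations in perimeter-regularized binary optimal control, arXiv:2310.12478.

[11] P. Manns, A. Schiemann, On integer optimal control with total variation regularization on multi-dimensional domains, arXiv:2212.12226.

[12] J. Marko, G. Wachsmuth, Integer optimal control problems with total variation regularization: optimality conditions and fast solution of subproblems, *ESAIM Control Optim. Calc. Var.* 29 (2023), 81.

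[13] J. Marko, G. Wachsmuth, Vector-valued integer optimal control with TV regularization: optimality conditions and algorithmic treatment, *ESAIM Control Optim. Calc. Var.* 31 (2025), 51.

[14] R. E. Showalter, Diffusion in poro-elastic media, *J. Math. Anal. Appl.* 251 (2000).
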